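# A Square-Root Law for Learning Gaussian Mixtures with Malicious Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose an adversary replaces an $\epsilon$ fraction of a sample from a mixture of $k$ unit-covariance Gaussians in $\mathbb R^n$. For any fixed $\delta>0$, we learn the mixture to squared Hellinger error $\sqrt k\,\epsilon^{1-\delta}$ in time polynomial in $n$ and $1/\epsilon$. Nothing is assumed about the centers or the mixing weights. Error $O(\epsilon)$ is attainable with unlimited computation, but we show that efficient statistical query algorithms cannot avoid the factor $\sqrt k$.

## 1 Introduction

Dasgupta and Schulman (2000) proved that two rounds of EM, with a pruning step in between, learn a well-separated mixture of spherical Gaussians. They ended by questioning their own hypothesis. Real data is at best approximately Gaussian, some of it may be placed maliciously, and an algorithm may have to remove outliers to survive. How much malicious noise can an efficient algorithm withstand when the number of clusters is large?

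For clean data, the dependence on $k$ is now polynomial. Liu and Li (2022) clustered in polynomial time at separation $(\log k)^{1/2+c}$. Diakonikolas and Kane (2024) reached separation $O(\sqrt{\log k})$ when all distances between centers are comparable. Do and Dao (2026) recently gave a polynomial-time density estimator for arbitrary centers and weights. These guarantees are for uncorrupted samples.

Robust algorithms have been slower. A minimum-distance estimator (Yatracos, 1985) has error $O(\epsilon)$ but is not efficient. The algorithms of Diakonikolas et al. (2016) and Bakshi et al. (2022) take time at least exponential in $k$. Methods based on high moments (Diakonikolas, Kane, and Stewart, 2018; Hopkins and Li, 2018; Kothari, Steinhardt, and Steurer, 2018) need either separation $k^{\Omega(1)}$ or superpolynomial time.

We show that polynomial time costs a factor of $\sqrt k$. Our algorithm has squared Hellinger error $\sqrt k\,\epsilon^{1-\delta}$ on every mixture, however its components overlap. No efficient statistical query algorithm can guarantee error of smaller order than $\min(1,\sqrt k\,\epsilon^{1+\delta})$. In Hellinger distance and in total variation alike, the critical noise level is therefore $k^{-1/2}$.

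The square root comes from a law about which clusters can be hidden. Our algorithm locates all the centers except for a set whose mixing weights have *Euclidean* norm about $\epsilon$. Conversely, any set of weights with slightly smaller Euclidean norm can be hidden from statistical queries. Take equal weights, and give the adversary as many points as there are in $b$ clusters. It can erase only about $b$ clusters, but it can conceal about $b^2$.

We borrow the nested subspaces of Liu and Li, the spectral filtering of Diakonikolas et al. (2016), and, as Do and Dao do, the device of splitting an observation into independent copies. The main new ingredient is a filter whose error is measured in Frobenius norm and does not depend on the clusters already lost. This matters because the lost clusters can outweigh the outliers by a factor of $\sqrt k$.

## 2 Corrupted high-dimensional Gaussians

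Let $\phi_\mu$ be the density of $N(\mu,I_n)$, and let $p=\sum_{i=1}^k w_i\phi_{\mu_i}$. To form an *$\epsilon$-corrupted sample*, $m$ points are drawn from $p$, and an adversary who sees them all replaces at most $\epsilon m$. We measure error by
$$H^2(f,p)=\int(\sqrt f-\sqrt p)^2 .$$
For densities, total variation distance lies between $H^2/2$ and $H$.

Throughout, $\delta\in(0,1)$ is fixed, $\kappa=\delta/4$, and $\ell=\ln(1/\epsilon)$. Constants may depend on $\delta$, and $\epsilon$ is smaller than a suitable constant. Vectors, matrices and tensors carry the Euclidean (Frobenius) norm. We count operations on real numbers, including exponentials, eigendecompositions and Gaussian draws.

**Copies.** Attach independent standard Gaussian vectors $z_0,\dots,z_{\lfloor\ell\rfloor}$ to each data point $x$. If $x\sim\phi_\mu$, then $x'=x+z_0$ and $x''=x-z_0$ are independent draws from $N(\mu,2I_n)$. Given $c\in\mathbb R^n$, $\rho\ge5\sqrt\ell$ and $T\le\ell$, let $\bar z$ be the average of $z_1,\dots,z_T$, and put
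$$y_s=\frac{x''-c}{\rho}+z_s-\Big(1-\sqrt{1-2T/\rho^2}\Big)\bar z,\qquad 1\le s\le T. \tag{1}$$
A covariance computation shows that the $y_s$ are independent draws from $N((\mu-c)/\rho,\,I_n)$. They are also independent of $x'$.

**Windows.** For a finite list $L\subset\mathbb R^n$, define the seminorm
$$\|v\|_L=\max_{c\ne c'\in L}\frac{|\langle v,c-c'\rangle|}{\|c-c'\|},$$
with an empty maximum equal to zero. It is at most $\|v\|$, with equality on differences of points of $L$. The *window* $W_L(c,\rho)$ is the set $\{v:\|v-c\|_L\le2\rho\}$. For $c,c'\in L$, the windows $W_L(c,\rho)$ and $W_L(c',\rho')$ are disjoint if $\|c-c'\|>2\rho+2\rho'$. If $x\sim\phi_\mu$ and $\|\mu-c\|\le\rho$, a union bound gives
$$\mathbf P\big(x'\notin W_L(c,\rho)\big)\le|L|^2e^{-\rho^2/4}. \tag{2}$$

**Sampling error.** Call a function of $x$, the attached vectors and the component label *simple* if it is computed by a program with $(n/\epsilon)^{C'}$ steps and real parameters, using arithmetic, comparisons and exponentials. Every function to which we apply the next statement is simple for a constant $C'$ independent of $m$.

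The level sets of simple functions have polynomial VC dimension (Anthony and Bartlett, 1999, Theorem 8.14). Take $m$ to be at least a large polynomial in $n/\epsilon$. Then, with probability $0.99$, every simple function with values in $[-1,1]$ has a clean-sample average within $\epsilon^3$ of its expectation. We assume this event from now on. It allows us to choose functions after looking at the data.

Write $\hat{\mathbf E}$ for an average over the corrupted data and $\mathbf E$ for an expectation under the clean law. Let $\epsilon_W m$ be the number of inserted or deleted points with $x'\in W$. The values $\epsilon_W$ of disjoint windows sum to at most $2\epsilon$. If $g$ is simple, ignores the label, is bounded by one, and vanishes when $x'\notin W$, then
$$|\hat{\mathbf E}g-\mathbf Eg|\le\epsilon_W+\epsilon^3. \tag{3}$$

## 3 A robust algorithm

### 3.1 Chains of subspaces

We need tensors of order about $\ell$, which are too large to write down. Following Liu and Li, we use a *chain*: a sequence of spaces $V_0=\mathbb R$ and $V_j\subset V_{j-1}\otimes\mathbb R^n$, for $j\le t$. Each $V_j$ will have dimension at most $\epsilon^{-9}$. It is stored as an orthonormal basis in the coordinates of $V_{j-1}\otimes\mathbb R^n$. The projection of $y_1\otimes\cdots\otimes y_j$ on $V_j$ can then be computed one factor at a time.

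A *run* at $(c,\rho)$ rescales the centers to $\nu_i=(\mu_i-c)/\rho$, and calls component $i$ *near* if $\|\nu_i\|\le1$. It seeks a chain in which $V_j$ almost contains $\nu_i^{\otimes j}$ for most near components.

### 3.2 The main issues

Suppose we find $V_j$ from a matrix of moments known to Frobenius error about $\epsilon$. If $r_i$ is the part of $\nu_i^{\otimes j}$ that we discard, then
$$\sum_iw_i^2\|r_i\|^4\le\sum_{i,i'}w_iw_{i'}\langle r_i,r_{i'}\rangle^2=\Big\|\sum_iw_ir_ir_i^{\top}\Big\|^2, \tag{4}$$
and the right side is about $\epsilon^2$. This is where the Euclidean norm of the weights enters.

Moments of high order are useful only at the right scale, so we must locate the centers gradually. A component lost at one scale is still in the data at the next, where it can have enormous moments. We cannot afford to count it as noise. Nor can we simply discard its large values, since a truncated Gaussian no longer contributes a positive semidefinite term. Section 5 resolves this by screening each point on independent copies before any truncation. Screening changes only the mixing weights, and afterwards there is almost nothing to truncate.

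There are two further difficulties. Different runs share data, so an outlier must not be charged too often (Section 6). And knowing the centers to within $O(\sqrt\ell)$ is far from knowing the density (Section 7).

### 3.3 The algorithm

**Initialization** Find a list $L$ of center-estimates with accuracy $R=5\epsilon^{-2}$.

**Refinement** Make runs at every $c\in L$, with a constant number of radii. From the resulting chains, generate a longer list with accuracy $R/10$.

**Pruning** Remove starved and redundant estimates, leaving at most $4\epsilon^{-2}$, with accuracy $R/2$. Return to the previous step until $R=O(\sqrt\ell)$.

**Fitting** Use one more refinement and one more set of chains to build a convex family of functions. Approximately maximize the likelihood over it.

### 3.4 The main results

**Theorem 1** *For every $\delta\in(0,1)$ there are $C,\epsilon_0>0$ and an algorithm with the following property. Given $\epsilon\le\epsilon_0$ and an $\epsilon$-corrupted sample of size $m\ge(n/\epsilon)^C$ from any $p=\sum_{i=1}^kw_i\phi_{\mu_i}$, it runs in time polynomial in $m$. It returns a function $f\ge0$ with $\int f\le1$, which can be evaluated in polynomial time. With probability at least $0.9$,*
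$$H^2(f,p)\le\sqrt k\;\epsilon^{1-\delta}.$$

The algorithm is not told $k$. Normalizing $f$ at most doubles $H$. On the way, the algorithm finds the centers, with a guarantee in which $k$ does not appear.

**Theorem 2** *In the same setting, with probability at least $0.95$, the algorithm finds a list $L$ of at most $4\epsilon^{-2}$ points such that*
$$\sum_{i:\ \mathrm{dist}(\mu_i,L)>C\sqrt\ell}w_i^2\ \le\ \epsilon^{2-\delta}.$$

A *statistical query* algorithm (Kearns, 1998) sees a distribution only by asking for expectations of functions with values in $[-1,1]$. It must accept any answer within a given tolerance. In this model, neither exponent above can be improved.

**Theorem 3** *Fix $\delta\in(0,1)$ and $C_0\ge20$. There is $c_0>0$ such that the following holds for small $\epsilon$ and $k\le\epsilon^{-5}\le n\le\epsilon^{-\ell}$. Let $w_1,\dots,w_k>0$ have sum $w\le1$ and satisfy $\sum w_i^2\le\epsilon^{2+2\delta}$. Let $\mu_1,\dots,\mu_k$ be uniformly random orthogonal vectors of length $\Delta=C_0\sqrt\ell$, and put $p=(1-w)\phi_0+\sum w_i\phi_{\mu_i}$.*

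*There are a density $q\ge(1-\epsilon)p$ and an oracle for $q$ with tolerance $n^{-c_0\ell}$ such that every algorithm making at most $n^{c_0\ell}$ queries fails, with probability at least $0.99$, in the following sense.*

*(a) If it returns at most $e^{n/4}$ points, none is within $\Delta/2$ of any $\mu_i$.*

*(b) If it returns $f\ge0$ with $\int f\le1$, and $w\ge\epsilon^2$, then $H^2(f,p)\ge w/4$.*

Equal weights allow $w=\min(1,\sqrt k\,\epsilon^{1+\delta})$. A large sample from $q$ is, with high probability, a $2\epsilon$-corrupted sample from $p$.

Sections 4 to 6 prove Theorem 2, Section 7 proves Theorem 1, and Section 8 proves Theorem 3.

## 4 Initialization and pruning

Call component $i$ *sound* if $w_i\ge\epsilon^2$ and fewer than $w_im/2$ of its points were deleted. The components failing the first condition have $\sum w_i^2\le\epsilon^2$, and those failing the second have $\sum w_i\le2\epsilon$. So the unsound components have $\sum w_i^2\le5\epsilon^2$.

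Our pruning rule is that of Dasgupta and Schulman, adapted to windows as in the list reduction of Diakonikolas, Kane, and Stewart (2018).

**Lemma 4** *Suppose $|L'|\le\epsilon^{-b}$ and $R^2\ge(8b+4)\ell$. We can find $L\subset L'$ with $|L|\le4\epsilon^{-2}$ such that every sound center within $R$ of $L'$ is within $5R$ of $L$.*

*Proof.* Discard $c\in L'$ if less than an $\epsilon^2/4$ fraction of the data has $x'\in W_{L'}(c,R)$. Let $L$ be a maximal subset of the remainder with pairwise distances greater than $4R$. Its windows are disjoint, which bounds its size.

If $c$ is within $R$ of a sound $\mu_i$, then by (2) its window holds a fraction at least $w_i(1-\epsilon)-\epsilon^3-w_i/2\ge\epsilon^2/4$. So $c$ is not discarded, and it is within $4R$ of $L$. ∎

To start, we use list-decodable mean estimation (Charikar, Steinhardt, and Valiant, 2017), in the following form (Diakonikolas, Kane, and Kongsgaard, 2020). Given a data set and $\alpha<1/2$, a polynomial-time algorithm returns $O(1/\alpha)$ points. If some $\alpha$ fraction of the data has second moment matrix at most $5I_n$ about $\mu$, then with probability at least $1/2$ one of these points is within $O(\alpha^{-1/2}\log(1/\alpha))$ of $\mu$.

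**Lemma 5** *With probability $0.98$, we can find at most $4\epsilon^{-2}$ points such that every sound center is within $5\epsilon^{-2}$ of one of them.*

*Proof.* With probability $0.99$, each component with $w_i\ge\epsilon^2$ has at least $0.9w_im$ clean points, with second moment matrix at most $2I_n$ about $\mu_i$. If it is sound, at least two fifths of them survive. So the cited result applies with $\alpha=\epsilon^2/4$. Pool $O(\ell)$ repetitions, and apply Lemma 4 with $b=3$ and $R=\epsilon^{-2}$. ∎

## 5 Outlier removal

Set
$$r=\lceil100/\kappa\rceil,\qquad J=16r,\qquad\tau=\epsilon^{-11/r}\le\epsilon^{-0.11\kappa}.$$
A *block* is a tuple $y=(y_1,\dots,y_{2t})$ of vectors in $\mathbb R^n$. Let $\mathbf P_\nu$ and $\|\cdot\|_\nu$ denote probability and $L^2$ norm when these vectors are independent draws from $\phi_\nu$.

We use two standard facts about a polynomial $h$ of degree at most $d$ in Gaussian variables. Hypercontractivity states that $\|h\|_{L^q}\le(q-1)^{d/2}\|h\|_{L^2}$ for $q\ge2$. Carbery and Wright (2001) proved that $\mathbf P(|h|\le s\,\mathbf E|h|)\le O(d)\,s^{1/d}$ when $h\neq0$.

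**Lemma 6** *There is a constant $C_r$ such that, with $K=C_r^t$, the following hold for all $\nu$, all $u>0$, and every nonzero polynomial $h$ of degree at most $r$ in each vector of a block.*

*(a) If $\|\nu\|\le1$, then $\|h\|_\nu\le K\|h\|_0$.*

*(b) $\mathbf P_\nu(|h|>u\|h\|_\nu)\le(K/u)^8$.*

*(c) $\mathbf P_\nu(|h|\le\|h\|_\nu/u)\le(K/u)^{1/(2r)}$.*

*(d) If $h$ has degree at most one in each vector, then $\|h^r\|_\nu\le K\|h\|_\nu^r$.*

*Proof.* The total degree is at most $2rt$, so (b) and (d) follow from hypercontractivity. For (a), the likelihood ratio $d\mathbf P_\nu/d\mathbf P_0$ has second moment at most $e^{2t}$. Cauchy–Schwarz then gives $\|h\|_\nu^2\le e^t3^{2rt}\|h\|_0^2$.

For (c), let $P_s=\mathbf E_\nu[h^2\mid y_1,\dots,y_s]$. As a function of $y_s$, this is a nonnegative polynomial of degree at most $2r$ with mean $P_{s-1}$. Integrating the Carbery–Wright bound gives
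$$\mathbf E_\nu\big[(P_s/P_{s-1})^{-1/(4r)}\mid y_1,\dots,y_{s-1}\big]=O(r).$$
Multiplying over $s$, we get $\mathbf E_\nu(|h|/\|h\|_\nu)^{-1/(2r)}\le O(r)^{2t}$. Now apply Markov's inequality. ∎

Fix a constant $\beta_0>0$ so small that $1\le t\le\beta_0\ell$ implies $4^rK\le\tau$ and $2t(J+1)\le\ell$. All our runs use such a $t$, a list $L$ of size at most $4\epsilon^{-2}$, a point $c\in L$, and a radius $\rho\ge5\sqrt\ell$.

Consider one run, with window $W=W_L(c,\rho)$. By (1), each data point supplies $J+1$ blocks $y^{(0)},\dots,y^{(J)}$. Suppose the chain has been built up to $V_{j-1}$. Let $F(y_1,\dots,y_j)$ be the coordinate vector of the projection of $y_1\otimes\cdots\otimes y_j$ on $V_{j-1}\otimes\mathbb R^n$. Let $Y(y)$ be the symmetric part of
$$F(y_1,\dots,y_j)\,F(y_{t+1},\dots,y_{t+j})^{\top}.$$
For a symmetric matrix $A$, write $f_A=\langle A,Y\rangle$. With $F_i=F(\nu_i,\dots,\nu_i)$, we have
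$$\|f_A\|_0=\|A\|,\qquad\mathbf E_{\nu_i}f_A=F_i^{\top}AF_i .$$

Let $\mathcal H$ be the span of the products of $r$ entries of $Y$. Its dimension $N$ is at most $(n\epsilon^{-9})^{2r}$. Inner products in $\mathcal H$ under $\mathbf P_0$ can be computed exactly. They are determined by $\mathbf E_0F^{\otimes2r}$, which is obtained along the chain by alternately projecting and tensoring with $\mathbf E_0y_s^{\otimes2r}$.

A *test* is a pair $(h,u)$ with $h\in\mathcal H$, $\|h\|_0=1$ and $u\ge1$. It has two parts:

- its *screen* requires $|h(y^{(s)})|\le u/\epsilon$ for all $1\le s\le J$;
- its *cut* requires $|h(y^{(0)})|\le(u/\epsilon)^3$.

A point is *selected* if $x'\in W$ and it passes the screens of all current tests. It is *kept* if it also passes all the cuts. Unless stated otherwise, polynomials are evaluated at $y^{(0)}$. The filter works as follows.

1. Start with the tests $(h,N^{1/8})$, for $h$ in an orthonormal basis of $\mathcal H$.
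2. While some $h\in\mathcal H$ with $\|h\|_0=1$ has $\hat{\mathbf E}[1_{\rm kept}h^2]>4\epsilon^{-6}$, add a test $(h,u)$. Choose $u$ so that the cut rejects at least $u^{-8}m$ currently kept points.
3. Return $\hat Q=\hat{\mathbf E}[1_{\rm kept}Y]$.

**Lemma 7** *The filter stops in polynomial time, with at most $N+N^3$ tests. For the final tests:*

*(a) a fresh point from a near component is selected with probability at least $1/2$;*

*(b) a fresh point from any component is selected but not kept with probability at most $\epsilon^4$;*

*(c) $\hat{\mathbf E}[1_{\rm kept}f_A^{2r}]\le\epsilon^{-7}$ whenever $\|A\|\le1$.*

*Proof.* Finding $h$ is an eigenvalue problem. A suitable $u$ exists, since otherwise
$$\hat{\mathbf E}[1_{\rm kept}h^2]\le\epsilon^{-6}\Big(1+\int_1^\infty6u^5u^{-8}\,du\Big)=4\epsilon^{-6}.$$
It can be found by sorting. After step 1, every unit $h$ satisfies $|h|\le N^{7/8}\epsilon^{-3}$ on kept points. Each later test therefore has $u^8\le N^3$, and there are at most $N^3$ of them. Moreover $\sum u^{-8}\le2$ over all tests, since each of steps 1 and 2 contributes at most one.

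(a) By Lemma 6(a,b), a point from a near component fails a given screen with probability at most $J(K^2\epsilon/u)^8$. These bounds sum to at most $\epsilon^4$. By (2), the point misses the window with probability at most $16\epsilon^2$.

(b) Fix a test and a component $i$. If $\|h\|_{\nu_i}>(u/\epsilon)^2$, apply Lemma 6(c) to the $J$ independent blocks: the screen is passed with probability at most $(K\epsilon/u)^8$. Otherwise, by Lemma 6(b), the cut is failed with at most this probability. Sum over the tests.

(c) The polynomial $f_A^r$ lies in $\mathcal H$, and $\|f_A^r\|_0\le K$ by Lemma 6(d). The stopping rule gives the bound $4\epsilon^{-6}K^2\le\epsilon^{-7}$. ∎

The next lemma is the purpose of the filter. It assumes nothing about the positions or the total weight of the components that are not near.

**Lemma 8** *Let $Q=\sum_{i\ \rm near}w_iF_iF_i^{\top}$ and $\eta=\epsilon_W+\epsilon^2$. Then $\|\hat Q\|\le\tau$, and every positive semidefinite $A$ with $\|A\|=1$ satisfies*
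$$\langle A,\hat Q\rangle\ge\tfrac12\langle A,Q\rangle-6\tau^3\eta .$$

*Proof.* Lemma 7(c) gives $\|\hat Q\|\le\epsilon^{-7/(2r)}\le\tau$. Write $f=f_A$. Since $\tau^{2r-1}\ge\epsilon^{-11}$, it also gives
$$\hat{\mathbf E}\big[1_{\rm kept}\,|f|\,1_{|f|>\tau}\big]\le\epsilon^4. \tag{5}$$
Let $\bar f$ be $f$ clipped to $[-\tau^3,\tau^3]$. By (5), (3) and Lemma 7(b), in that order,
$$\langle A,\hat Q\rangle\ge\mathbf E[1_{\rm selected}\bar f]-\epsilon^4-\tau^3\eta-\tau^3\epsilon^4 .$$
Given the component, selection is independent of $y^{(0)}$. So if $s_i$ is the selection probability for component $i$, then
$$\mathbf E[1_{\rm selected}\bar f]=\sum_iw_is_i\,\mathbf E_{\nu_i}\bar f .$$

Call $i$ *wild* if $\|f\|_{\nu_i}>\tau^2$. For wild $i$, Lemma 6(c) gives $\mathbf P_{\nu_i}(|f|>\tau)\ge1/2$. Using Lemma 7(b), (3) and (5) again,
$$\sum_{i\ \rm wild}w_is_i\le2\,\mathbf P(\text{selected},\ |f|>\tau)\le2(\epsilon^4+\eta+\epsilon^4)\le4\eta .$$
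The wild components thus contribute at least $-4\tau^3\eta$.

For any other $i$, Lemma 6(d) gives
$$\mathbf E_{\nu_i}|f-\bar f|\le K^2\tau^{4r}/\tau^{3(2r-1)}\le\epsilon^4 .$$
Hence $\mathbf E_{\nu_i}\bar f\ge F_i^{\top}AF_i-\epsilon^4$, and $F_i^{\top}AF_i\ge0$. Near components are not wild, by Lemma 6(a), and they have $s_i\ge1/2$. Adding these estimates proves the lemma. ∎

## 6 Refining the center-estimates

A run builds its chain as follows. For $j=1,\dots,t$, it applies the filter and lets $V_j$ be the span of the eigenvectors of $\hat Q$ with eigenvalue greater than $\epsilon^4$. Then $\dim V_j\le\tau^2\epsilon^{-8}\le\epsilon^{-9}$. For near $i$, put
$$d_i(c,\rho)=\max_{j\le t}\ \mathrm{dist}(\nu_i^{\otimes j},V_j)\le1 .$$

**Lemma 9** *Every run satisfies $\sum_{i\ \rm near}w_i^2\,d_i(c,\rho)^4\le\epsilon^{-\kappa}(\epsilon_W^2+\epsilon^4)$.*

*Proof.* At stage $j$, let $r_{ij}$ be the part of $F_i$ orthogonal to $V_j$, and let $X=\sum_{i\ \rm near}w_ir_{ij}r_{ij}^{\top}$. Then
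$$\langle X,Q\rangle=\|X\|^2,\qquad\langle X,\hat Q\rangle\le\epsilon^4\,\mathrm{tr}X\le\epsilon^4 .$$
Lemma 8 gives $\|X\|^2\le2\epsilon^4+12\tau^3\eta\|X\|$, and so $\|X\|^2\le148\tau^6\eta^2$. By (4), this also bounds $\sum_{i\ \rm near}w_i^2\|r_{ij}\|^4$.

By Pythagoras,
$$\mathrm{dist}(\nu_i^{\otimes j},V_j)^2=\|\nu_i\|^2\,\mathrm{dist}(\nu_i^{\otimes(j-1)},V_{j-1})^2+\|r_{ij}\|^2 .$$
Therefore $d_i(c,\rho)^4\le t\sum_j\|r_{ij}\|^4$. The sum in the lemma is at most $148t^2\tau^6\eta^2$, and $\tau^6\le\epsilon^{-0.66\kappa}$. ∎

Let $G=\lceil4/\kappa\rceil$. A *sweep* at scale $R\ge5\sqrt\ell$ consists of the runs at $(c,5^gR)$, for all $c\in L$ and $0\le g<G$. If $\mu_i$ is within $R$ of $L$, let $d_i$ be the least value of $d_i(c,\rho)$ over the runs in which $i$ is near. The windows of a sweep may overlap heavily, but a Vitali covering argument shows that a disjoint subfamily accounts for most of the error.

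**Lemma 10** *Every sweep satisfies $\sum_{i:\ \mathrm{dist}(\mu_i,L)\le R}w_i^2d_i^4\le12\,\epsilon^{2-2\kappa}$.*

*Proof.* Let $\sigma(c,\rho)\le1$ be the part of this sum with $\|\mu_i-c\|\le\rho$. The points $c\in L$ with $\sigma(c,R)<\epsilon^4$ account for at most $4\epsilon^2$. For each other $c$, the $G$ ratios $\sigma(c,5^{g+1}R)/\sigma(c,5^gR)$ have product at most $\epsilon^{-4}$. So some radius $\rho_c$ of the sweep satisfies
$$\sigma(c,5\rho_c)\le\epsilon^{-\kappa}\sigma(c,\rho_c).$$

Go through these points in decreasing order of $\rho_c$. Choose $c$ unless it is within $4\rho_{c'}$ of a point $c'$ already chosen. The chosen windows $W(c)=W_L(c,\rho_c)$ are disjoint. Every center not yet accounted for is within $5\rho_c$ of some chosen $c$. By Lemma 9, the whole sum is at most
$$4\epsilon^2+\epsilon^{-2\kappa}\sum_{c\ \rm chosen}(\epsilon_{W(c)}^2+\epsilon^4)\le4\epsilon^2+8\epsilon^{2-2\kappa}. \qquad\blacksquare$$

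We must now recover $\nu$ from a space that nearly contains $\nu^{\otimes t}$. Diakonikolas and Kane (2020) constructed covers for this purpose, which have quasi-polynomial size in our range of parameters. Random contraction gives polynomial size.

**Lemma 11** *Let a chain have $\dim V_t\le D$, where $D\ge1$. Let $\lambda\ge1$ and $a=12\lambda D^{1/(2t)}$. A polynomial-time randomized procedure returns subspaces $S_1,\dots,S_t\subset\mathbb R^n$ of dimension at most $a^2$, with the following property. If $\|\nu\|\le1$ and $\mathrm{dist}(\nu^{\otimes t},V_t)\le(9\lambda)^{-t}$, then with probability at least $e^{-2a^2t}$ some $S_j$ is within $1/\lambda$ of $\nu$.*

*Proof.* Let $Z_0$ be an orthonormal basis of $V_t$, viewed as one array, so that $\|Z_0\|^2\le D$. Write $Z(g)$ for the result of contracting the last slot of each tensor in $Z$ with the vector $g$.

At step $j$, define the matrix $M_j$ by $g^{\top}M_jg=\|Z_{j-1}(g)\|^2$. Its trace is $\|Z_{j-1}\|^2$. Let $S_j$ be the span of its eigenvectors with eigenvalue greater than $\mathrm{tr}M_j/a^2$. Draw a standard Gaussian $g_j$ in $S_j^\perp$, and put $Z_j=Z_{j-1}(g_j)$. The tensors of $Z_j$ lie in $V_{t-j}$, so all this takes polynomial time.

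For the analysis, let $E_0$ be the part of $\nu^{\otimes t}$ orthogonal to $V_t$, and let $E_j=E_{j-1}(g_j)$. Suppose $\mathrm{dist}(\nu,S_j)>1/\lambda$. Let $v$ be the unit vector along the projection of $\nu$ on $S_j^\perp$, and write $g_j=\alpha v+g'$ with $g'\perp v$. Call the step *lucky* if
$$a\le\alpha\le2a,\qquad\|Z_{j-1}(g')\|\le2\|Z_{j-1}\|,\qquad\|E_{j-1}(g')\|\le2\|E_{j-1}\| .$$
By Markov's inequality, each of the last two conditions fails with probability at most $1/4$, independently of $\alpha$. So the step is lucky with conditional probability at least $e^{-2a^2}$. A lucky step has
$$\langle g_j,\nu\rangle\ge a/\lambda,\qquad\|Z_j\|\le4\|Z_{j-1}\|,\qquad\|E_j\|\le3a\|E_{j-1}\| .$$

With probability at least $e^{-2a^2t}$, every step either has $\mathrm{dist}(\nu,S_j)\le1/\lambda$ or is lucky. They cannot all be lucky, for then
$$(a/\lambda)^t\le\prod_j\langle g_j,\nu\rangle\le\|Z_t\|+|E_t|\le4^t\sqrt D+\Big(\frac{3a}{9\lambda}\Big)^t=2\Big(\frac a{3\lambda}\Big)^t. \qquad\blacksquare$$

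**Lemma 12** *For each constant $\Lambda\ge1$ there is a constant $b$ with the following property. Given $L$ of size at most $4\epsilon^{-2}$ and $R\ge5\sqrt\ell$, we can find in polynomial time a list $L'$ of size at most $\epsilon^{-b}$. With probability $1-\epsilon$, the centers within $R$ of $L$ but not within $R/\Lambda$ of $L'$ have $\sum w_i^2\le13\epsilon^{2-3\kappa}$.*

*Proof.* Put $\lambda=2\cdot5^G\Lambda$. Make a sweep with $t=\lfloor\beta\ell\rfloor$, where the constant $\beta\le\beta_0$ is so small that $(9\lambda)^{4t}\le\epsilon^{-\kappa}$. By Lemma 10, the components with $d_i>(9\lambda)^{-t}$ or $w_i<\epsilon^2$ have $\sum w_i^2\le13\epsilon^{2-3\kappa}$.

With $D=\epsilon^{-9}$, the number $a$ in Lemma 11 is at most the constant $12\lambda e^{9/\beta}$. Apply that lemma $\lceil3\ell e^{2a^2t}\rceil$ times to each chain. In each subspace returned, take a grid of constant size that is a $1/\lambda$-net of the unit ball. Map it back by $v\mapsto c+\rho v$, and let $L'$ consist of all these points.

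At most $\epsilon^{-2}$ components remain to be considered. Each is within $2\rho/\lambda\le R/\Lambda$ of $L'$, except with probability $\epsilon^3$. ∎

*Proof of Theorem 2.* Start from Lemma 5, with $R=5\epsilon^{-2}$. Let $b$ be the constant of Lemma 12 for $\Lambda=10$. While $R\ge10\sqrt{(8b+4)\ell}$, apply Lemma 12, apply Lemma 4 with radius $R/10$, and halve $R$. There are $O(\ell)$ rounds. The components that are unsound, or are lost in some round, have
$$\sum w_i^2\le5\epsilon^2+O(\ell)\,\epsilon^{2-3\kappa}\le\epsilon^{2-\delta}.$$
The total probability of failure is at most $0.03+O(\ell\epsilon)$. ∎

## 7 From centers to a density

We next approximate the square roots $\sqrt{\phi_{\mu_i}}$ in explicit spaces of polynomial dimension. A fine list makes a short Taylor expansion accurate, and the chains supply its coefficients. Squaring then leads to a convex family of positive semidefinite models, in the sense of Rudi and Ciliberto (2021). Such models are also used for Gaussian mixtures in arXiv:2612.38154.

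**Lemma 13** *Suppose $L$ satisfies Theorem 2. With probability $0.98$, we can construct vectors of functions $\psi_1,\psi_2,\dots$, with $\mathrm{poly}(1/\epsilon)$ entries in all, such that the following hold.*

*(a) The entries of each $\psi_b$ have the form $\sqrt{\phi_{c'}}\,g$, with a common $c'$. Each $g$ is an efficiently computable polynomial of degree at most $\ell$, with $\int g^2\phi_{c'}\le\epsilon^{-1}$.*

*(b) For each $i$ there is a function $h_i=\alpha_i^{\top}\psi_{b(i)}$ with $\|\alpha_i\|^2\le\ell$, and the errors $e_i=\|h_i-\sqrt{\phi_{\mu_i}}\|_{L^2}$ satisfy*
$$\sum_iw_ie_i^2=O(\sqrt k\,\epsilon^{1-3\kappa}).$$

*Proof.* Let $R=C\sqrt\ell$, with $C\ge5$ as in Theorem 2. Choose a small constant $\beta\le\beta_0$, set $t=\lfloor\beta\ell\rfloor$, and then choose a large constant $\Lambda$, so that
$$\sum_{j\le t}\frac{(3\cdot5^GR)^j}{\sqrt{j!}}\le\epsilon^{-\kappa},\qquad\sum_{j>t}\frac{(R/\Lambda)^j}{\sqrt{j!}}\le\epsilon. \tag{6}$$
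The first choice is possible because that sum is at most $\sqrt{t+1}\,O(1/\beta)^{t/2}$. The second is possible because its $j$th term is at most $(eC^2/(\beta\Lambda^2))^{j/2}$. Make a sweep with this $t$. Separately, obtain $L'$ from Lemma 12 with this $\Lambda$; that lemma uses its own value of $t$.

There is one vector $\psi_b$ for each run $(c,\rho)$ of the sweep and each $c'\in L'$ with $\|c-c'\|\le2\rho$. For a tensor $A$ of order $s\le t$ and $\omega\in\mathbb C^n$, define, with bilinear brackets,
$$\Gamma_A(\omega)=\sum_{j=s}^t\frac{\rho^s\,\langle A,\omega^{\otimes s}\rangle\,\langle c-c',\omega\rangle^{j-s}}{2^j\,s!\,(j-s)!}.$$
Let $\omega=x+\mathbf iz$, with $x$ and $z$ independent standard Gaussians. Wick's formula gives
$$\mathbf E|\langle B,\omega^{\otimes j}\rangle|^2\le2^jj!\,\|B\|^2 \tag{7}$$
for every tensor $B$ of order $j$. By (6) and the binomial theorem, $\|\Gamma_A\|_{L^2}\le\gamma_s\|A\|$ for numbers $\gamma_s$ with $\sum_s\gamma_s\le\epsilon^{-\kappa}$. The same bound holds for $g_A(x)=\mathbf E_z\,\mathrm{Re}\,\Gamma_A(x+\mathbf iz)$.

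Let $A$ range over the bases of $V_0,\dots,V_t$, and let $M$ be the total number of functions so obtained, over all $b$. Replace $\mathbf E_z$ by an average over $\mathrm{poly}(M/\epsilon)$ fixed random draws. This gives efficiently computable polynomials $\hat g_A$. By Markov's inequality, with probability $0.99$ each is within $\epsilon/M$ of $g_A$ in $L^2(\phi_0)$. The entries of $\psi_b$ are the functions $\sqrt{\phi_{c'}(x)}\,\hat g_A(x-c')$. This proves (a).

Suppose $\mu_i$ is within $R$ of $L$ and within $R/\Lambda$ of some $c'\in L'$. Take the run that attains $d_i$, and put $v=\mu_i-c'=\rho\nu_i+c-c'$. Then
$$\sqrt{\phi_{\mu_i}(c'+x)}=\sqrt{\phi_0(x)}\;e^{-\|v\|^2/8}\;\mathbf E_z\,e^{\langle v,\omega\rangle/2}.$$
The Taylor polynomial of $e^{\langle v,\omega\rangle/2}$ of degree $t$ is $\sum_s\Gamma_{\nu_i^{\otimes s}}(\omega)$. We make three approximations in $L^2$:

- truncating the series costs at most $\epsilon$, by (6) and (7);
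- projecting each $\nu_i^{\otimes s}$ on $V_s$ costs at most $\epsilon^{-\kappa}d_i$;
- replacing each $g_A$ by $\hat g_A$ costs at most $\epsilon$ in total.

The result is a function $h_i$ with $\|\alpha_i\|^2\le t+1$ and $e_i\le\epsilon^{-\kappa}d_i+2\epsilon$. By Cauchy–Schwarz and Lemma 10, these components have $\sum w_id_i^2\le\sqrt{12k}\,\epsilon^{1-\kappa}$.

For every other component take $h_i=0$, so that $e_i=1$. These have $\sum w_i^2\le2\epsilon^{2-4\kappa}$, and hence total weight at most $\sqrt{2k}\,\epsilon^{1-2\kappa}$. This proves (b). ∎

Let $\Sigma_b=\int\psi_b\psi_b^{\top}$. By (a) and hypercontractivity, its entries are expectations under $\phi_{c'}$ of variables with variance $\mathrm{poly}(1/\epsilon)$. By sampling, we can therefore find, with probability $0.99$, positive definite matrices satisfying
$$\Sigma_b\preceq\hat\Sigma_b\preceq\Sigma_b+\epsilon^2I .$$
Add the single function $\psi_0=\sqrt{\phi_0}$, with $\hat\Sigma_0=1$, and define
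$$\mathcal F=\Big\{\sum_b\psi_b^{\top}A_b\psi_b\ :\ A_b\succeq0,\ \sum_b\langle A_b,\hat\Sigma_b\rangle=1\Big\}.$$
This is a convex set of nonnegative functions with integral at most one.

Maximum likelihood over a convex family is known to be robust in Hellinger distance (van de Geer, 2000; Baraud and Birgé, 2018). We prove the version that we need, together with its running time.

**Lemma 14** *In polynomial time we can find $\hat f\in\mathcal F$ such that every $f^*\in\mathcal F$ with $\int f^*\ge1-\epsilon$ satisfies*
$$H^2(\hat f,p)\le42H^2(f^*,p)+28\epsilon .$$

*Proof.* We use the classical vertex direction method. Let $M$ now count all the entries of the $\psi_b$, and start from $A_b=\hat\Sigma_b^{-1}/M$. This function is positive, and no member of $\mathcal F$ exceeds $M$ times it. So $\hat{\mathbf E}\ln\hat f$ can increase by at most $\ln M$.

Maximizing $s=\hat{\mathbf E}[f/\hat f]$ over $f\in\mathcal F$ is a generalized eigenvalue problem. If $s>1+\epsilon$, replace $\hat f$ by $(1-\theta)\hat f+\theta f$, where $\theta=(s-1)/(2ms^2)$. We have $\hat{\mathbf E}(f/\hat f-1)^2\le ms^2$, and $\ln(1+v)\ge v-v^2$ for $v\ge-1/2$. So $\hat{\mathbf E}\ln\hat f$ increases by at least $\epsilon^2/(16m)$. After polynomially many steps, $\hat{\mathbf E}[f/\hat f]\le1+\epsilon$ for all $f\in\mathcal F$.

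Put
$$g=\frac{\hat f-f^*}{\hat f+f^*},\qquad\chi=\int(\hat f+f^*)g^2,\qquad h=H^2(f^*,p).$$
Since $g\ge\frac12(1-f^*/\hat f)$, we have $\hat{\mathbf E}g\ge-\epsilon/2$. By (3) with $W=\mathbb R^n$, it follows that $\int pg\ge-3\epsilon$. On the other hand,
$$\int f^*g=\tfrac12\int(\hat f-f^*)-\tfrac12\chi\le\tfrac12(\epsilon-\chi).$$
Writing $p-f^*=(\sqrt p-\sqrt{f^*})^2+2\sqrt{f^*}(\sqrt p-\sqrt{f^*})$, we also get
$$\int(p-f^*)g\le h+2\sqrt{h\chi}\le5h+\chi/4 .$$
Together these give $\chi\le20h+14\epsilon$. Finally $H^2(\hat f,f^*)\le\chi$, so $H^2(\hat f,p)\le2\chi+2h$. ∎

*Proof of Theorem 1.* If $e_i\le1/2$, let
$$f_i=h_i^2\big/\big(\alpha_i^{\top}\hat\Sigma_{b(i)}\alpha_i\big)\in\mathcal F .$$
Then $\int f_i\ge1-4\ell\epsilon^2\ge1-\epsilon$ and $H(f_i,\phi_{\mu_i})\le2e_i+\epsilon$. If $e_i>1/2$, let $f_i=\phi_0$, so that $H^2(f_i,\phi_{\mu_i})\le2\le8e_i^2$.

The function $f^*=\sum w_if_i$ lies in $\mathcal F$ and has integral at least $1-\epsilon$. By the joint convexity of $H^2$ and Lemma 13, $H^2(f^*,p)=O(\sqrt k\,\epsilon^{1-3\kappa})$. Lemma 14 now gives $H^2(\hat f,p)\le\sqrt k\,\epsilon^{1-\delta}$. The failure probabilities add up to less than $0.1$. ∎

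## 8 The lower bound

We use the hidden-direction method of Diakonikolas, Kane, and Stewart (2017), with a Hermite analysis like that of Diakonikolas, Kane, Ren, and Sun (2023). To hide one cluster, the adversary cancels its low moments with a signed correction. The additional observation here is that corrections for orthogonal clusters are independent random variables. Their sum is therefore of size about $(\sum w_i^2)^{1/2}$.

In this section, expectations over $x$ are under the standard Gaussian. For real $x$, let $\xi(x)=e^{\Delta x-\Delta^2/2}-1$. Its normalized Hermite coefficients are $\Delta^j/\sqrt{j!}$, for $j\ge1$.

**Lemma 15** *For a small constant $\beta>0$ and $s=\lfloor\beta\ell\rfloor$, there is a function $h$ with $|h|\le\epsilon^{-\delta/2}$ such that $\xi-h$ is orthogonal to all polynomials of degree at most $s$.*

*Proof.* For such a polynomial $P$, Hölder's inequality and hypercontractivity give $\|P\|_{L^2}\le3^s\|P\|_{L^1}$. Hence
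$$|\mathbf E[\xi P]|\le\Big(\sum_{j\le s}\frac{\Delta^{2j}}{j!}\Big)^{1/2}\|P\|_{L^2}\le\Big(\frac{9e\Delta^2}s\Big)^{s/2}\|P\|_{L^1}.$$
The last factor in front of $\|P\|_{L^1}$ is at most $\epsilon^{-\delta/2}$ if $\beta$ is small. By the Hahn–Banach theorem, the functional $P\mapsto\mathbf E[\xi P]$ extends to $L^1$ with the same bound. Let $h$ represent the extension. ∎

*Proof of Theorem 3.* Write $\mu_i=\Delta v_i$ and $U(x)=\sum_iw_ih(\langle v_i,x\rangle)$. The summands are independent and have mean zero. By Hoeffding's inequality,
$$\mathbf P(|U|>\epsilon/2)\le2\exp(-\epsilon^{-\delta}/8).$$
Clip $U$ to $[-\epsilon/2,\epsilon/2]$ and subtract the mean, obtaining $\tilde U$. Then $|\tilde U|\le\epsilon$, and $\mathbf E|U-\tilde U|\le n^{-s}$ because $\ln n\le\ell^2$. Define
$$q=(1-\epsilon)p+\big(\epsilon-(1-\epsilon)\tilde U\big)\phi_0 .$$
This is a density with $q\ge(1-\epsilon)p$, and
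$$\frac q{\phi_0}-1=(1-\epsilon)\Big(\sum_iw_i\,(\xi-h)(\langle v_i,x\rangle)+U-\tilde U\Big). \tag{8}$$

Fix a query $g$, with normalized Hermite coefficient tensors $g_j$, so that $\sum\|g_j\|^2\le1$. Let $h_j$ be the Hermite coefficients of $h$. For a unit vector $v$,
$$\mathbf E\big[g(x)\,(\xi-h)(\langle v,x\rangle)\big]=\sum_{j>s}\Big(\frac{\Delta^j}{\sqrt{j!}}-h_j\Big)\langle g_j,v^{\otimes j}\rangle. \tag{9}$$
Let $v,v'$ be independent and uniform on the sphere. Since $\mathbf E_v\langle g_j,v^{\otimes j}\rangle^2\le\|g_j\|^2\,\|\mathbf E_vv^{\otimes2j}\|$, we have $\mathbf E_v|\langle g_j,v^{\otimes j}\rangle|\le\|g_j\|m_j$, where
$$m_j=\big(\mathbf E\langle v,v'\rangle^{2j}\big)^{1/4}\le(2^jj!/n^j)^{1/4}.$$
The $m_j$ are decreasing. So the expected absolute value of (9) is at most
$$\sum_{j>s}(2\Delta^4/n)^{j/4}+\epsilon^{-\delta/2}(2s/n)^{s/4}\le n^{-s/9}.$$
By (8), the expectation of $|\int gq-\int g\phi_0|$ over the centers is at most $n^{-s/10}$.

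Let the oracle answer $\int g\phi_0$ whenever that is within the tolerance. Fix the algorithm's random choices, and consider the queries it makes when all are answered in this way. Suppose there are at most $n^{s/30}$ queries and the tolerance is at least $n^{-s/30}$. Then Markov's inequality shows that all these answers are allowed, except with probability $n^{-s/30}$. So we take $c_0=\beta/60$, and it remains to consider an output that is independent of the centers.

We use the bound $\mathbf P(\langle u,v\rangle\ge a)\le e^{-na^2/2}$, for a fixed unit vector $u$ and $a\ge0$.

(a) A fixed point can be within $\Delta/2$ of $\mu_i$ only if its direction has inner product at least $\sqrt3/2$ with $v_i$. This has probability at most $e^{-3n/8}$. Take a union bound.

(b) Let $B$ be the set of $x$ with $\|x\|\le2\sqrt n$ and $\max_i\langle v_i,x\rangle\ge\Delta/2$. Then $\int_Bp\ge w/2$. A fixed $x$ lies in $B$ with probability at most $ke^{-\Delta^2/32}\le\epsilon^7$. So $\int_Bf\le\epsilon^6$, except with probability $\epsilon$. In that case
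$$H(f,p)\ge\sqrt{w/2}-\epsilon^3\ge\sqrt w/2. \qquad\blacksquare$$

## 9 Concluding remarks

For mixtures with a known common covariance, these results locate the noise level that polynomial time can withstand, up to an arbitrarily small power. The lower bound concerns statistical queries and does not cover all algorithms. The upper bound is not practical: the degree of the polynomial grows very quickly as $\delta$ decreases. Its output is also not itself a mixture of Gaussians.

Two questions seem natural. The first concerns the exact rate in total variation. Our bounds agree on when that error tends to zero, but they place it only between about $\sqrt k\,\epsilon$ and the square root of this quantity. The second concerns clusters with different unknown variances, which Dasgupta and Schulman could handle at large separation. Our splitting of a point into independent copies uses the variance, so that case needs a new idea.
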